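# SHARP DIMENSION BOUNDS FOR THE FAILURE OF STONE'S RATE UNDER SHIFT-FREE DESIGN CONDITIONS

Claude

*Autonomous unpublished manuscript*

Liese and Steinke derived Stone's pointwise rate for a regression function and its derivatives from a condition on the average distribution of independent covariables, required uniformly over small shifts of the point. We determine what is lost without the shifts, for a Hölder ball of smoothness $\beta>1$, bounded conditional variances and a known design. Let $d\ge2$, and consider the points at which the average design is asymptotically a positive multiple of Lebesgue measure on centred Euclidean balls. Stone's rate is attainable at almost all of them, but at the others every estimator may lose a power of $n$ along a subsequence. For each derivative and each slower rate we find the largest possible Hausdorff dimension of the set of points with that rate. The answers for i.i.d. and for nonrandom covariables are different. We also solve the same problem under a lower bound on the mass of balls, which is necessary for Stone's rate.

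## 1. INTRODUCTION

Let $(X_i,Y_i)$, $i=1,2,\dots$, be independent vectors in $\mathbb R^d\times\mathbb R$ with a common regression function

$$m(x)=\mathbb E[Y_i\mid X_i=x].\tag{1}$$

The distributions $\mu_i$ of the $X_i$ form the design. They may depend on $i$, and point masses describe nonrandom covariables. A derivative $D_\gamma m(x)$ is to be estimated at a given point. For smoothness $\beta$ and a regular i.i.d. design, Stone [13] showed that the best order of the error is $h_n^{\beta-|\gamma|}$, where $h_n=n^{-1/(2\beta+d)}$.

Liese and Steinke [11] proved that a condition on the average $\bar\mu_n=n^{-1}\sum_{i\le n}\mu_i$ is enough. They compare $\bar\mu_n$ with Lebesgue measure on cubes with side of order $h_n$, uniformly over shifts of the same order. Their proofs use the consequence that, for some $f(x)>0$,

$$h_n^{-d}\int\psi\Big(\frac{u-x}{h_n}\Big)\,\bar\mu_n(\mathrm du)\longrightarrow f(x)\int\psi(u)\,\mathrm du\tag{2}$$

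for all continuous $\psi$ with compact support. Under (2), local polynomial estimators attain Stone's rate and no estimator improves on it.

For Lipschitz functions, local averaging needs only the masses of balls centred at $x$, see Guerre [7] and Kpotufe [10]. Results for higher smoothness usually assume more. Gaïffas [6], for example, treats regularly varying design densities on the line. The closest work known to us is by Bertin and Klutchnikoff [1], on density estimation at a singular boundary point. They supplement volume growth by a condition on a Christoffel function. They also give a domain on which, for smoothness in $(1,2]$, the minimax risk exceeds the reference polynomial rate by an unbounded factor. So it is known that geometry can matter at a single point. We know of no result on how many points can suffer a given loss.

We answer this question for two shift-free versions of (2). One is (2) for radial $\psi$ only. The other is a lower bound on the mass of one ball, and it is necessary for Stone's rate. For both we obtain upper bounds on the Hausdorff dimension of the points with rate at most $r$, and designs which attain them. In the extremal designs, mass is moved onto hyperplanes. The mass condition allows the exceptional points to spread over these hyperplanes. The radial condition confines them, at the critical scales, to sets of codimension two.

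Section 2 introduces the conditions and states the upper bounds. Section 3 constructs the designs and ends with the main theorem. Section 4 comments on its scope, and Section 5 proves the statements of Section 2.

## 2. CONDITIONS ON THE DESIGN

Fix an integer $s\ge1$, a number $\eta\in(0,1]$ and a multi-index $\gamma$ with $k=|\gamma|\le s$. Put

$$\beta=s+\eta,\qquad h_n=n^{-1/(2\beta+d)},\qquad r^*=\frac{\beta-k}{2\beta+d}.$$

We write $B(x,t)$ for a closed Euclidean ball, $\lambda$ for Lebesgue measure and $\dim$ for Hausdorff dimension. For $g:\mathbb R^d\to\mathbb R$, let $\|g\|$ be the maximum of the supremum norms of $D_\alpha g$, $|\alpha|\le s$, and the $\eta$-Hölder constants of $D_\alpha g$, $|\alpha|=s$.

Given the design and $L,V>0$, let $\mathcal P_n$ consist of the pairs $(P,m)$ such that $\|m\|\le L$ and $P$ is a distribution of $n$ independent observations with $X_i\sim\mu_i$, with (1), and with $\mathbb V[Y_i\mid X_i]\le V$. Estimators may depend on the design.

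**Definition 1.** A positive sequence $c_n$ is *attainable* at $x$ if there are estimators $\widehat m_n$ with

$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{(P,m)\in\mathcal P_n}P\big(c_n|\widehat m_n-D_\gamma m(x)|>C\big)=0.$$

The *optimal rate* $r_\gamma(x)$ is the supremum of the $r\ge0$ for which $n^r$ is attainable at $x$.

Let $G_1$ be the set of points $x$ that satisfy the *mass condition*

$$\liminf_{n\to\infty}h_n^{-d}\,\bar\mu_n(B(x,ah_n))>0\quad\text{for some }a>0.\tag{3}$$

Let $G_2$ be the set of points that satisfy the *radial condition*: for some $f(x)\in(0,\infty)$,

$$\lim_{n\to\infty}\frac{\bar\mu_n(B(x,ah_n))}{\lambda(B(x,ah_n))}=f(x)\quad\text{for every }a>0.\tag{4}$$

Then (2) implies (4), and (4) implies (3). For an i.i.d. design, (4) says that the design has a finite positive symmetric derivative at $x$.

**Example 2.** Start from the uniform distribution on the unit disc, and move each point $u$ of an annulus $w<|u|\le\rho$ to $(0,|u|)$. Every disc centred at the origin keeps its mass. But the function $u_1$, smoothly cut off at radius $\rho$, now vanishes on the whole design outside the inner disc. Section 3 repeats this folding at many places and scales.

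The difference between the conditions concerns null sets only.

**Proposition 3.** For every design the following hold.

(a) If $n^{r^*}$ is attainable at $x$, then $x\in G_1$.

(b) $n^{r^*}$ is attainable at $\lambda$-almost every point of $G_1$.

(c) Condition (2) holds at $\lambda$-almost every point of $G_2$.

To measure these null sets, let $j\in\{1,2\}$ and $d\ge j$. For general independent covariables define

$$D_j^{\rm ind}(r)=\begin{cases}d-j+j\,\dfrac r{r^*},&k\ge1,\quad0\le r<r^*,\\[2mm] d-j+j\,\dfrac{(2\beta+d)r-1}{\beta-1},&k=0,\quad\dfrac1{2\beta+d}\le r<r^*.\end{cases}\tag{5}$$

For i.i.d. covariables and $k\ge1$ define

$$D_j^{\rm iid}(r)=d-j+j\,\frac{(2k+j)r}{\beta-k-(2\beta+d-2k-j)r},\qquad0\le r<r^*.\tag{6}$$

For $k=0$ and $1/(2+d)\le r<r^*$, write $r=b/(2b+d)$. Thus $b\in[1,\beta)$ is the smoothness whose Stone rate is $r$. Define

$$D_j^{\rm iid}(r)=\begin{cases}d\,\dfrac{b-1}b,&b\le\min(d/j,\ \beta-1),\\[2mm] d-j+j\,\dfrac{jb-d}{d(\beta-1)-(d-j)b},&d/j\le b\le\beta-1,\\[2mm] d\,\dfrac{b-1}{\beta-1},&b\ge\beta-1.\end{cases}\tag{7}$$

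Each of these functions is continuous and strictly increasing, and tends to $d$ as $r\uparrow r^*$.

**Theorem 4.** Let $j\in\{1,2\}$ and $d\ge j$.

(a) For every design and every $r$ in the range of (5),
$$\dim\{x\in G_j:r_\gamma(x)\le r\}\le D_j^{\rm ind}(r).$$
Moreover, $r_0\ge1/(2\beta+d)$ on $G_j$.

(b) If $\mu_1=\mu_2=\cdots$, the same bound holds with $D_j^{\rm iid}(r)$, for $r$ in the range of (6) or (7). In this case $r_0\ge1/(2+d)$ on $G_j$.

Proposition 3 and Theorem 4 are proved in Section 5.

## 3. DESIGNS WITH A SLOW OPTIMAL RATE

We first remove the noise from the problem. Set

$$\mathcal F_n=\Big\{g:\|g\|\le1,\ n\int g^2\,\mathrm d\bar\mu_n\le1\Big\},\qquad\omega_n(x)=\sup_{g\in\mathcal F_n}|D_\gamma g(x)|.$$

The sequence $\omega_n(x)$ is nonincreasing. The next lemma is a version of the modulus of continuity principle of Donoho and Liu [3].

**Lemma 5.** The sequence $c_n$ is attainable at $x$ if and only if $c_n\omega_n(x)$ is bounded.

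*Proof.* Give the product of the Hölder space and $L^2(n\bar\mu_n)$ the maximum norm. On the diagonal, the functional $(g,g)\mapsto D_\gamma g(x)$ has norm $\omega_n=\omega_n(x)$. The Hahn–Banach theorem yields

$$D_\gamma g(x)=\Lambda(g)+n\int\varphi g\,\mathrm d\bar\mu_n,\qquad|\Lambda(g)|\le\omega_n\|g\|,\quad n\int\varphi^2\,\mathrm d\bar\mu_n\le\omega_n^2.$$

The estimator $\sum_{i\le n}\varphi(X_i)Y_i$ has bias at most $L\omega_n$ and variance at most $(L^2+V)\omega_n^2$.

Conversely, take $g\in\mathcal F_n$ with $|D_\gamma g(x)|\ge\omega_n/2$. Consider $m=0$ and $m=Lg$, with normal errors of variance $V$. By Jensen's inequality, the two distributions have Hellinger integral at least $\exp(-L^2/(8V))$. The two-point bound [11, Lemma 6] says that, under one of them, any estimator misses by at least half the difference of the targets with probability at least a quarter of the squared Hellinger integral. Hence an error of at least $L\omega_n/4$ has probability at least $\frac14\exp(-L^2/(4V))$. □

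From now on put

$$\kappa=d-j,\qquad\ell=\max(k,1),\qquad\chi(\theta)=\theta(\beta-\ell)+\ell-k,$$

$$R(\theta,\tau)=\frac{\chi(\theta)}{2\chi(\theta)+2k+d-\tau(1-\theta)}.$$

The letters $c,C$ denote positive constants that do not depend on the sample size or on the scales involved.

**Proposition 6.** Let $j\in\{1,2\}$, $d\ge j$, $\theta\in[0,1)$ and $\tau\in[0,\kappa]$. There is a compact set $F$ carrying a probability measure $\pi$ that vanishes on all sets of dimension less than $d\theta+\tau(1-\theta)$, and there are the following designs.

(a) An i.i.d. design with $F\subset G_j$ and $r_\gamma\le R(\theta,\tau)$ on $F$.

(b) A nonrandom design with $F\subset G_j$ and $r_\gamma\le\chi(\theta)/(2\beta+d)$ on $F$.

*Proof.* We use orthonormal coordinates whose first axis is $(1,\dots,1)/\sqrt d$. The derivative $D_\gamma$ and the norm still refer to the original coordinates. In particular, $D_\gamma$ applied to the $k$th power of the first coordinate gives $k!\,d^{-k/2}$. Points are written as $(y,z)\in\mathbb R^j\times\mathbb R^\kappa$.

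*Step 1: the set.* For $i\ge5$ choose positive integers $l_i,l_i'$ with

$$l_i+2i\le l_i',\qquad l_i'+2i\le l_{i+1},\qquad l_i/l_i'\to\theta,\qquad l'_{i-1}/l_i\to0.$$

Put $\rho_i=2^{-l_i}$, $\rho_i'=2^{-i}\rho_i$ and $w_i=2^{-l_i'}$. Then $2^i=w_i^{-o(1)}$, both $\rho_i$ and $\rho_i'$ equal $w_i^{\theta+o(1)}$, and $\rho'_{i+1}<2^{-i}w_i$.

Let $F$ consist of the sums $\sum_{l\ge1}a_l2^{-l}$, $a_l\in\{0,1\}^d$, subject to the following rule. For $l_i<l\le l_i'+i$, only the last $\lfloor\tau l\rfloor-\lfloor\tau(l-1)\rfloor\le\kappa$ coordinates of $a_l$ are free. The others are $0$, except that the first coordinate of $a_{l_i'+i}$ is $1$. At all other levels every coordinate is free.

Let $\pi$ be the distribution obtained by choosing the free digits independently and uniformly. If $N_l$ counts the free digits up to level $l$, then $\liminf N_l/l=d\theta+\tau(1-\theta)$. A ball of radius $2^{-l}$ has $\pi$-measure at most $C2^{-N_l}$. The assertion about $\pi$ follows from the mass distribution principle [4].

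Let $c_i(y)$ be a nearest point of $\rho_i\mathbb Z^j$ to $y$. Let $H_i$ be the union of the hyperplanes on which the first coordinate lies in $\rho_i\mathbb Z$. Every $x=(y,z)\in F$ satisfies

$$|y-c_i(y)|\le2^{2-i}w_i,\qquad2^{-i}w_i\le\operatorname{dist}(x,H_i)\le2^{1-i}w_i.\tag{8}$$

*Step 2: the folding maps.* Define maps into $H_i$ by

$$T_i(y,z)=\begin{cases}(c_i(y),z),&j=1,\\ \big(c_i(y)+(0,|y-c_i(y)|),\ z\big),&j=2.\end{cases}$$

Write $\delta(u)=\operatorname{dist}(u,F)$. If $\delta(u)\le\rho_i'$, then $|T_iu-u|\le3\rho_i'$ by (8). For such $u$ and every $x\in F$ we claim that

$$|T_iu-x|-|u-x|\le2^{4-i}\max(|u-x|,w_i),\tag{9}$$

and that for $j=2$ the same bound holds for the absolute value of the left side.

If $|u-x|>\rho_i/4$, this follows from $|T_iu-u|\le3\rho_i'$. Otherwise $u$ and $x=(y,z)$ have the same nearest lattice point. Put $x^*=(c_i(y),z)$. Then $|T_iu-x^*|\le|u-x^*|$, with equality for $j=2$. Since $|x-x^*|\le2^{2-i}w_i$, the claim follows.

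*Step 3: the i.i.d. design.* The sets $U_i=\{w_i<\delta\le\rho_i'\}$ are disjoint. Let $T=T_i$ on $U_i$, and let $T$ be the identity elsewhere. Let $\mu$ be the distribution of $T\xi$, where $\xi$ is uniform on $[-1,2]^d$.

Fix $x\in F$. For $j=2$, (9) gives $|Tu-x|\ge|u-x|/2$ for all $u$, and $|Tu-x|/|u-x|\to1$ as $u\to x$. Therefore

$$\mu(B(x,t))/\lambda(B(x,t))\to3^{-d}\quad\text{as }t\to0.$$

For $j=1$, (9) shows that the lower limit is at least $3^{-d}$. Thus $F\subset G_j$.

*Step 4: the alternatives.* Let $\psi$ be smooth, supported in the unit ball and equal to $1$ near the origin. Let $\zeta_i\in\rho_i\mathbb Z$ be nearest to the first coordinate of $x$, and set

$$g_i(v)=c\,(\rho_i')^{\beta-\ell}(v_1-\zeta_i)^\ell\,\psi\big((v-x)/\rho_i'\big).$$

By scaling, $\|g_i\|\le1$ for a sufficiently small fixed $c$. The function $g_i$ vanishes on $H_i$. It also vanishes on $H_{i'}$ for $i'<i$, because by (8) these hyperplanes miss its support. Using (8) when $k=0$, we get

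$$|D_\gamma g_i(x)|\ge w_i^{\chi(\theta)+o(1)}.\tag{10}$$

If $\delta(u)>w_i$, then either $Tu\in H_{i'}$ for some $i'\le i$, or $Tu=u$ and $\delta(u)>\rho_i'$. Hence

$$g_i(Tu)=0\quad\text{whenever }\delta(u)>w_i.\tag{11}$$

If $\delta(u)\le w_i$, then $|Tu-u|\le w_i$. So $Tu$ lies within $3w_i$ of $H_i$, and $|g_i(Tu)|\le C\rho_i^{\beta-\ell}w_i^\ell$. The set $F\cap B(x,\rho_i)$ is covered by $C(\rho_i/w_i)^\tau$ cubes of side $w_i$. Consequently

$$\int g_i^2\,\mathrm d\mu\le C\rho_i^{2(\beta-\ell)}w_i^{2\ell+d}(\rho_i/w_i)^\tau=w_i^{2\chi(\theta)+2k+d-\tau(1-\theta)+o(1)}.$$

Take for $n$ the integer part of the reciprocal of this bound. Then $g_i\in\mathcal F_n$, and (10) gives $\omega_n(x)\ge n^{-R(\theta,\tau)-o(1)}$ along these $n$. Lemma 5 proves (a).

*Step 5: a design that changes with $n$.* Let $T^{(i)}$ equal $T_i$ on $\{\delta\le w_i\}$ and $T$ elsewhere. Put $n_4=0$ and $n_i=\lfloor w_i^{-(2\beta+d)}\rfloor$. With independent copies $\xi_n$ of $\xi$, set

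$$X_n=T^{(i)}\xi_n\quad\text{for }n_{i-1}<n\le n_i.$$

By Step 4, $g_i\circ T^{(i')}$ vanishes identically for $i'\le i$. Thus, for every realization and every $x\in F$,

$$g_i(X_1)=\dots=g_i(X_{n_i})=0.\tag{12}$$

We check (4) for the distributions of the $X_n$ when $j=2$. Let $\mu^{(i)}$ be the distribution of $T^{(i)}\xi$. Relations (8) and (9) give $|u-x|\le17|T^{(i)}u-x|$ for all $u$. Hence $\mu^{(i)}(B(x,t))\le Ct^d$ for all $i$ and $t$. By (9), moreover,

$$\mu^{(i)}(B(x,t))/\lambda(B(x,t))\to3^{-d}\quad\text{as }t\to0,$$

uniformly over the $i$ with $2^{-i/2}w_i\le t$.

For $t=ah_n$, let $i(n)$ be the largest index that violates this restriction. Then $i(n)\to\infty$ and

$$n_{i(n)}\le(2^{i(n)/2}a)^{-(2\beta+d)}\,n=o(n).$$

The observations from the excluded stages are therefore negligible, and (4) holds with $f(x)=3^{-d}$. For $j=1$, the lower estimates alone give (3).

*Step 6: a nonrandom design.* Consider the balls with centre in $n^{-1}\mathbb Z^d\cap[-1,2]^d$ and radius in $n^{-1}\mathbb Z\cap(0,1]$. There are $O(n^{d+1})$ of them. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely for all large $n$ every such ball $B$ satisfies

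$$\big|\#\{i\le n:X_i\in B\}-n\bar\mu_n(B)\big|\le C\big(\sqrt{n\bar\mu_n(B)\log n}+\log n\big).$$

Now $nh_n^d$ is a positive power of $n$, and $1/n=o(h_n)$. Approximating $B(x,ah_n)$ from inside and outside by these balls, we see that the empirical measures satisfy (3), respectively (4), simultaneously for all $x\in F$.

Fix such a realization as the design. By (12), $g_i\in\mathcal F_{n_i}$. Now (10) and Lemma 5 prove (b). □

Together with Theorem 4 this gives the main result.

**Theorem 7.** Let $\beta>1$, $j\in\{1,2\}$ and $d\ge j$.

(a) For $r$ in the range of (5), the maximum over all designs of
$$\dim\{x\in G_j:r_\gamma(x)=r\}$$
equals $D_j^{\rm ind}(r)$. It is attained by a nonrandom design.

(b) For $r$ in the range of (6) or (7), the maximum over i.i.d. designs equals $D_j^{\rm iid}(r)$.

In the extremal designs these sets are nonempty. Both statements also hold with $r_\gamma(x)\le r$ in place of $r_\gamma(x)=r$.

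*Proof.* Theorem 4 gives the upper bounds. For (a), apply Proposition 6(b) with $\tau=\kappa$ and $\chi(\theta)=(2\beta+d)r$. For (b) with $k\ge1$, apply Proposition 6(a) with $\tau=\kappa$ and $R(\theta,\kappa)=r$.

For (b) with $k=0$, the equation $R(\theta,\tau)=r$ reads

$$b\,\big(d-\tau(1-\theta)\big)=d\,\big(1+\theta(\beta-1)\big).\tag{13}$$

In the three cases of (7), solve it with $\theta=0$, with $\tau=\kappa$ and with $\tau=0$, respectively.

In every case $\theta\in[0,1)$, $\tau\in[0,\kappa]$, and $d\theta+\tau(1-\theta)$ is the asserted value $D(r)$. By Theorem 4 and strict monotonicity, $\{x\in F:r_\gamma(x)<r\}$ is empty or a countable union of sets of dimension less than $D(r)$. It is therefore $\pi$-null. So $r_\gamma=r$ holds $\pi$-almost everywhere, hence on a nonempty set of dimension at least $D(r)$. □

## 4. DISCUSSION

Take $d=2$, $\beta=2$ and $\gamma=0$, where Stone's rate is $1/3$, and impose the radial condition. For i.i.d. covariables the optimal rate can be any $r\in[1/4,1/3)$, and the largest dimension of the set of such points is $2(4r-1)/(1-2r)$. For nonrandom covariables it can be any $r\in[1/6,1/3)$, with largest dimension $2(6r-1)$. Thus the agreement between the two kinds of design, established in [11] under (2), is lost together with the shifts.

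The alternatives in Section 3 are smooth and the errors are normal. The lower bounds therefore also hold in the classes of [11], and they apply to local polynomial estimators of every degree and bandwidth. They hold along a sparse sequence of sample sizes, which is all that Definition 1, or [11, Definition 5], requires. Our positive results on attainability assume a bound on the full Hölder norm, whereas [11] bounds only the Hölder constants. They also use the design-dependent estimator of Lemma 5.

The original condition [11, (15)] uses cubes. For $\gamma=0$, Proposition 6 works in the original coordinates with the maximum norm in place of the Euclidean norm. So for $d\ge2$ the shifts cannot be deleted from that condition either. The shift-free cube condition with a positive limit implies (3), and so obeys the bounds for $j=1$. We have not proved the bounds for $j=2$ for cubes, because Lemma 8 below depends on the Euclidean norm.

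## 5. PROOFS

The codimension two comes from the following lemma. The use of Gaussian convolutions to obtain an analytic set is an idea of Kirchheim and Preiss [9].

**Lemma 8.** Let $d\ge2$, and let $\nu$ be a locally finite measure carried by the zero set $Z$ of a nonzero polynomial. Then

$$S=\{y:\nu(B(y,a))=\lambda(B(y,a))\text{ for all }a>0\}$$

has dimension at most $d-2$.

*Proof.* Clearly $S\subset Z$. We may assume that $S$ is nonempty. Then $\nu$ has polynomial growth, so the functions

$$\Gamma_a(y)=\int e^{-a|y-u|^2}\nu(\mathrm du)-\int e^{-a|u|^2}\,\mathrm du,\qquad a>0,$$

are real analytic. By uniqueness of Laplace transforms, $S$ is their common zero set.

We use two standard facts. Outside a closed set of dimension at most $d-2$, the set $Z$ is locally an analytic hypersurface [2]. The zeros of a nonzero analytic function on a connected open subset of $\mathbb R^{d-1}$ have dimension at most $d-2$ [12].

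It thus suffices to consider an open set $U$ for which $Z\cap U$ is a nonempty connected analytic graph, and to show that some $\Gamma_a$ does not vanish identically on it. Otherwise $Z\cap U\subset S$. A compact part of the graph is covered by $O(t^{1-d})$ balls of radius $t$ centred on it, each of $\nu$-measure $Ct^d$. Letting $t\to0$ gives $\nu(U)=\nu(Z\cap U)=0$. This is impossible, since $U$ contains a point of $S$. □

For $\varepsilon>0$, consider the following hypotheses on a measure $\nu$ at a point $y$:

$$({\rm H}_1)\quad\nu(B(y,\varepsilon))\ge1;\qquad\qquad({\rm H}_2)\quad\Big|\frac{\nu(B(y,a))}{\lambda(B(y,a))}-1\Big|\le\varepsilon\ \text{ for }\varepsilon\le a\le1/\varepsilon.$$

Let $|p|$ be the largest absolute coefficient of a polynomial $p$. For $j=1$ the next lemma is related to polynomial inequalities on sets of dimension above $d-1$, see Jonsson and Wallin [8]. The passage to limit sets is in the spirit of Furstenberg [5].

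**Lemma 9.** Let $\sigma>d-j\ge0$. For all sufficiently small $\varepsilon$ the following is true. If a finite measure $\nu$ satisfies $({\rm H}_j)$ at every point of $E\subset[0,1)^d$, then at least one of these alternatives holds.

(i) With $B=B(0,1/\varepsilon)$, every polynomial $p$ of degree at most $s$ and every continuous $g$ satisfy
$$\varepsilon|p|\le\Big(\int_Bg^2\,\mathrm d\nu\Big)^{1/2}+\sup_B|g-p|.$$

(ii) $E$ is covered by dyadic subcubes of $[0,1)^d$ with sides $t_i\in[\varepsilon,1/2]$ and $\sum t_i^\sigma\le1$.

*Proof.* Suppose that both fail for a sequence $\varepsilon_l\to0$, with data $\nu_l,E_l,p_l,g_l$ and $|p_l|=1$. The sets $E_l$ are nonempty. Along a subsequence, $p_l\to p\ne0$ and the closures of the $E_l$ converge in the Hausdorff metric to a compact set $E_\infty$. Also $g_l\to p$ locally uniformly.

If $j=1$, each ball $B(y,\varepsilon_l)$ with $y\in E_l$ contains a point where $|g_l|\le\varepsilon_l$. Hence $p=0$ on $E_\infty$, and $\dim E_\infty\le d-1$.

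If $j=2$, the $\nu_l$ are locally uniformly bounded, and we may assume that they converge vaguely to some $\nu$. Then $\int p^2\,\mathrm d\nu=0$. Comparison with slightly smaller and larger balls gives $\nu(B(y,a))=\lambda(B(y,a))$ for all $y\in E_\infty$ and $a>0$. Lemma 8 yields $\dim E_\infty\le d-2$.

In both cases $\dim E_\infty<\sigma$. So there are finitely many dyadic cubes, with sides $t_i\le1/2$ and $\sum t_i^\sigma\le1$, that cover a neighbourhood of $E_\infty$. For large $l$ they give (ii) for $E_l$, a contradiction. □

**Regular cubes.** Fix $\sigma\in(d-j,d)$ and a small $\varepsilon$ as in Lemma 9. The set $G_j$ is a countable union of bounded sets $E$ of the following kind. There are constants $A\ge1$ and $c_0,t_0>0$ such that, with $n(t)=\lceil At^{-(2\beta+d)}\rceil$, the measure

$$\bar\mu_{n(t)}(x+t\,\cdot\,)/(c_0t^d)$$

satisfies $({\rm H}_j)$ at the origin for all $x\in E$ and $t\le t_0$.

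Indeed, for $j=1$ choose $A$ so large that $ah_{n(t)}\le\varepsilon t$, with $a$ from (3). For $j=2$ take $A=1$ and $c_0$ close to $f(x)$, and note that by monotonicity (4) holds locally uniformly in $a$. All constants can be taken rational.

Fix such a set $E$. In both cases

$$\bar\mu_{n(t)}(B(x,t))\ge ct^d,\qquad x\in E,\ t\le t_0.\tag{14}$$

Call a dyadic cube $Q=v+t[0,1)^d$, $t\le t_0$, *regular* if $\bar\mu_{n(t)}(v+t\,\cdot\,)/(c_0t^d)$ satisfies (i). Put $Q^*=B(v,t/\varepsilon)$. For small $\varepsilon$ this ball contains the $2t$-neighbourhood of $Q$. Apply (i) to $g(v+t\,\cdot\,)$ and its Taylor polynomial at the origin. For regular $Q$, $\|g\|\le1$ and $|\alpha|\le s$ this gives

$$\sup_{Q^*}|D_\alpha g|\le Ct^{-|\alpha|}\Big\{\Big(t^{-d}\int_{Q^*}g^2\,\mathrm d\bar\mu_{n(t)}\Big)^{1/2}+t^\beta\Big\}.\tag{15}$$

Since $n\bar\mu_n$ increases with $n$, it follows that

$$\sup_{Q^*}|D_\alpha g|\le Ct^{\beta-|\alpha|}\qquad\text{if }g\in\mathcal F_n\text{ and }n\ge n(t).\tag{16}$$

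For $w\le\rho\le t_0$, let $N(w,\rho)$ be the set of points of $E$ that lie in no regular cube with side in $(w,\rho]$. Then

$$N(w,\rho)\text{ is covered by }C\rho^{-d}(\rho/w)^\sigma\text{ cubes of side at most }w.\tag{17}$$

To see this, start with the $O(\rho^{-d})$ dyadic cubes with side in $(\rho/2,\rho]$ that meet $E$. As long as a cube has side greater than $w$, discard it if it is regular, and otherwise replace it by the cubes supplied by (ii). The sum of the $\sigma$th powers of the sides never increases, and the final cubes have sides in $(\varepsilon w,w]$. This proves (17).

For a sequence of sets $A_n$, write $A_\infty=\limsup_lA_{2^l}$. We shall use two observations repeatedly. First, $\dim A_\infty\le q$ if $A_n$ has a cover for which the sum of the $q$th powers of the diameters is $O(n^{-c})$. Second, if $\omega_n\le Cn^{-r}$ on $E\setminus A_n$ for large $n$, then $r_\gamma\ge r$ on $E\setminus A_\infty$. This follows from Lemma 5 and the monotonicity of $\omega_n$.

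**Proof of Proposition 3.** (a) Let $x\notin G_1$ and $a>0$. Take a smooth $\psi$ supported in the unit ball with $D_\gamma\psi(0)\ne0$, and put $g=c(ah_n)^\beta\psi((\cdot-x)/(ah_n))$. For large $n$ we have $\|g\|\le1$ and

$$n\int g^2\,\mathrm d\bar\mu_n\le Ca^{2\beta}h_n^{-d}\bar\mu_n(B(x,ah_n)).$$

Thus $g\in\mathcal F_n$ infinitely often, and $\limsup n^{r^*}\omega_n(x)\ge ca^{\beta-k}$. Since $a$ is arbitrary, Lemma 5 applies.

(b) Take $j=1$. If a cube $Q$ is not regular, then by (ii) the outer measure of $E\cap Q$ is at most $2^{\sigma-d}\lambda(Q)$. Hence, at a point of outer density one of $E$, all small dyadic cubes containing the point are regular. Now (16), with $t$ of order $h_n$, gives $\omega_n(x)\le Ch_n^{\beta-k}$.

(c) The decomposition of $G_2$ exists for every $\varepsilon$ and $d$. For almost every $x\in G_2$ and each $\varepsilon=1/l$, the point $x$ belongs to one of the sets $E$ and is a density point of it. The corresponding constant satisfies $c_0=(1+O(\varepsilon))f(x)$, and every $y\in\mathbb R^d$ is a limit of points of $(E-x)/h_n$.

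The measures $\bar\mu_n(x+h_n\,\cdot\,)/(f(x)h_n^d)$ are locally uniformly bounded. By $({\rm H}_2)$, each vague limit point gives $B(y,a)$ the mass $(1+O(\varepsilon))\lambda(B(y,a))$ for $\varepsilon<a<1/\varepsilon$. Letting $\varepsilon\to0$ shows that the limit is $\lambda$, which is (2). □

**Proof of Theorem 4(a).** Put $w=A^{1/(2\beta+d)}h_n$, so that $n(w)=n$. Let $x\in E$ and $g\in\mathcal F_n$. By (14), $B(x,w)$ contains a point $u$ with $|g(u)|\le Cw^\beta$. Thus $|g(x)|\le Cw$, and $r_0(x)\ge1/(2\beta+d)$.

Now let $\theta\in(0,1)$, $\rho=w^\theta$ and $A_n=N(w,\rho)$. If $x\in E\setminus A_n$, then (16) gives $|D_\alpha g|\le C\rho^{\beta-|\alpha|}$ on $B(x,w)$. Comparison with $g(u)$ also gives $|g(x)|\le Cw\rho^{\beta-1}$. For every $k$ we therefore have $\omega_n(x)\le Cw^{\chi(\theta)}$.

So $r_\gamma\ge\chi(\theta)/(2\beta+d)$ on $E\setminus A_\infty$, while (17) gives $\dim A_\infty\le d\theta+\sigma(1-\theta)$. Take the union over the sets $E$. Then let $\sigma\downarrow d-j$, and let $\theta$ decrease to the solution of $\chi(\theta)=(2\beta+d)r$. □

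With i.i.d. covariables, cubes much smaller than $h_n$ also carry information, and many of them can be combined. The next lemma expresses this. It is a stable form of the fact that the leverages in a linear model sum to at most its dimension. Let $J-1$ be the dimension of the space of polynomials of degree at most $s$, and put $\varepsilon_0=1/(4J)$.

**Lemma 10.** For $i=1,\dots,N$, let $\Lambda_i$ be linear functionals, $g_i$ functions and $p_i$ polynomials of degree at most $s$. Suppose that $a>0$ and

$$|\Lambda_ig_i|\ge a,\qquad|\Lambda_l(g_i-p_i)|\le\varepsilon_0a\quad\text{for all }i,l.$$

Suppose also that for each $i$ at most $M$ indices $l$ satisfy $|\Lambda_lg_i|>\varepsilon_0a$. Then $N\le2JM$.

*Proof.* Let $N\ge1$, so that $M\ge1$. Join distinct $i,l$ if $|\Lambda_lg_i|$ or $|\Lambda_ig_l|$ exceeds $\varepsilon_0a$. This graph has average degree at most $2(M-1)$. If $N>2JM$, Turán's theorem gives $J$ mutually unjoined indices. On these, the matrix $(\Lambda_lp_i)$ has diagonal entries of modulus at least $(1-\varepsilon_0)a$ and other entries of modulus at most $2\varepsilon_0a$. It is strictly diagonally dominant, so it has rank $J$. But the $p_i$ span a space of dimension at most $J-1$. □

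For the rest of the paper, $\mu_i=\mu$ for all $i$.

**Lemma 11.** Let $k\ge1$ and $\theta\in[0,1)$. Define $w$ and $\rho=w^\theta$ by

$$n\,w^{d+2k}\rho^{2(\beta-k)}(\rho/w)^\kappa=1.\tag{18}$$

Put $a=\rho^{\beta-k}/\log^2n$. Let $A_n$ be the set of $x\in E$ such that $|D_\gamma g(y)|\ge a$ for some $g\in\mathcal F_n$ and $y\in B(x,2w)$. Then $\dim A_\infty\le d\theta+\sigma(1-\theta)$.

*Proof.* Let $\rho'$ be the largest dyadic number below $c\,a^{1/(\beta-k)}$, with $c$ small. Then $\rho'=\rho\,n^{-o(1)}$, and $w\le\rho'\le t_0$ for large $n$. By (17), $N(w,\rho')$ is covered by $n^{o(1)}\rho^{-d}(\rho/w)^\sigma$ cubes of side at most $w$.

Fix a dyadic $t\in(w,\rho']$ and a dyadic cube $S$ of side $\rho'$. Let $Q_1,\dots,Q_N\subset S$ be the regular cubes of side $t$ that meet $A_n$. Choose $y_i\in Q_i^*$ and $g_i\in\mathcal F_n$ with $|D_\gamma g_i(y_i)|\ge a$. Put $\Lambda_ig=D_\gamma g(y_i)$, and let $p_i$ be the Taylor polynomial of $g_i$ at a corner of $S$. Then

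$$|\Lambda_l(g_i-p_i)|\le C(\rho')^{\beta-k}\le\varepsilon_0a.$$

If $|\Lambda_lg_i|>\varepsilon_0a$, then (15) and the choice of $\rho'$ give $\int_{Q_l^*}g_i^2\,\mathrm d\mu\ge ct^{d+2k}a^2$. The balls $Q_l^*$ have bounded overlap, and $\int g_i^2\,\mathrm d\mu\le1/n$. So Lemma 10 applies with $M=C/(nt^{d+2k}a^2)$.

Summing over $S$ and using (18), the number of regular cubes of side $t$ that meet $A_n$ is at most

$$n^{o(1)}\rho^{-d}(\rho/w)^\kappa(w/t)^{d+2k}.$$

There are $O(\log n)$ values of $t$. Let $d\theta+\sigma(1-\theta)<q\le d$. For the resulting cover of $A_n$, the sum of the $q$th powers of the sides is at most $n^{o(1)}\rho^{-d}(\rho/w)^\sigma w^q=O(n^{-c})$. □

**Proof of Theorem 4(b).** First let $k\ge1$. Outside the set $A_n$ of Lemma 11 we have $\omega_n\le\rho^{\beta-k}=n^{-R(\theta,\kappa)}$ on $E$. Take the union over the sets $E$, let $\sigma\downarrow\kappa$, and let $\theta$ decrease to the solution of $R(\theta,\kappa)=r$. This gives (6).

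Now let $k=0$. Write $I_{x,t}g$ for the $\mu$-average of $g$ over $B(x,t)$. For $x\in E$, $t\le t_0$ and $g\in\mathcal F_n$, the Cauchy–Schwarz inequality and (14) give

$$|I_{x,t}g|^2\le Ct^{-d}\int_{B(x,t)}g^2\,\mathrm d\mu\le\frac C{nt^d}.\tag{19}$$

Also $|I_{x,t}g-g(x)|\le Ct$. The choice $t=n^{-1/(2+d)}$ shows that $r_0(x)\ge1/(2+d)$.

Fix $b\in[1,\beta)$. Put $h=n^{-1/(2b+d)}$ and $e=h^b$, so that $ne^2h^d=1$. Let $A_n=\{x\in E:\omega_n(x)>e\}$.

If $x\in A_n$, choose $g\in\mathcal F_n$ with $|g(x)|>e$. Then $|I_{x,t}g|\ge2e/3$ at a dyadic radius of order $e$, and $|I_{x,t}g|\le e/3$ at a dyadic radius of order $h$. Hence for some dyadic $t\in[ce,Ch]$,

$$|(I_{x,t}-I_{x,2t})g|\ge a:=c\,e/\log n.\tag{20}$$

Let $A_{n,t}$ be the set of $x\in E$ that satisfy (20) for some $g\in\mathcal F_n$. These $O(\log n)$ sets cover $A_n$.

Put $\rho'=c(a/t)^{1/(\beta-1)}$, with $c$ small. Since $b<\beta$, we have $t\le\rho'\le1$ for large $n$. Take $t$-separated points $x_1,\dots,x_N$ of $A_{n,t}$ in a cube of side $\rho'$, with corresponding functions $g_i$. Put $\Lambda_i=I_{x_i,t}-I_{x_i,2t}$, and let $p_i$ be the Taylor polynomial of $g_i$ at a corner of the cube. As $\Lambda_l$ is a difference of two averages within $B(x_l,2t)$,

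$$|\Lambda_l(g_i-p_i)|\le4t\sup_{B(x_l,2t)}|\nabla(g_i-p_i)|\le Ct(\rho')^{\beta-1}\le\varepsilon_0a.$$

By (19) and bounded overlap, $\sum_l|\Lambda_lg_i|^2\le C/(nt^d)$. Lemma 10 therefore gives $N\le C/(nt^da^2)$.

Up to bounded factors, $t=h^z$ with $z\in[1,b]$. Summing over the $O((\rho')^{-d})$ cubes, we cover $A_{n,t}$ by

$$n^{o(1)}(e/t)^{-d/(\beta-1)}(h/t)^d=n^{o(1)}t^{-\phi(z)}\tag{21}$$

balls of radius $t$, where

$$\phi(z)=\frac dz\Big(z-1+\frac{b-z}{\beta-1}\Big)=\frac{d(\beta-2)}{\beta-1}+\frac{d(b-\beta+1)}{(\beta-1)z}.$$

If $b\ge\beta-1$, then $\phi$ is nonincreasing and $\dim A_\infty\le\phi(1)=d(b-1)/(\beta-1)$. If $b<\beta-1$, then $\phi$ is increasing and $\dim A_\infty\le\phi(b)=d(b-1)/b$. These are the third and the first case of (7).

It remains to improve the bound when $d/j<b<\beta-1$. Let $\theta$ solve (13) with $\tau=\kappa$, and define $w,\rho$ by (18) with $k=1$. These two equations give

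$$e=w\rho^{\beta-1},\qquad h^d=w^d(\rho/w)^\kappa.$$

Thus $w=h^{z_*}$ with $z_*\in[1,b]$, and $\phi(z_*)=d\theta+\kappa(1-\theta)$ by (21). Since $\phi$ is increasing, the sets $A_{n,t}$ with $t>w$ contribute dimension at most $\phi(z_*)$.

If $t\le w$, then (20) forces some first partial derivative of $g$ to have modulus at least $ca/w\ge\rho^{\beta-1}/\log^2n$ somewhere in $B(x,2w)$, for large $n$. Lemma 11, applied to each of the $d$ first derivatives, bounds the contribution of these radii by $d\theta+\sigma(1-\theta)$.

Take the union over the sets $E$ and let $\sigma\downarrow\kappa$. In all three cases we obtain

$$\dim\{x\in G_j:r_0(x)<r\}\le D_j^{\rm iid}(r),\qquad r=b/(2b+d).$$

Apply this to rates decreasing to $r$. By continuity of $D_j^{\rm iid}$, the bound also holds for $\{x\in G_j:r_0(x)\le r\}$. □
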